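\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsthm,mathtools,braket}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\re}{Re}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ot}{\otimes}
\newcommand{\state}[1]{\vert #1\rangle\langle #1\vert}
\newcommand{\norm}[1]{\Vert #1\Vert}

\begin{document}
\title{How Nonadditive Are Quantum Channel Capacities Per Unit Cost?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For channels with a zero-cost input, Ding, Pavlichin, and Wilde gave single-letter formulas for the capacities per unit cost, assuming additivity or degradability. We ask how far these formulas can be beaten when the assumptions are dropped. For classical communication, we prove that entangled inputs gain at most two nats per photon over any channel whose input is one bosonic mode. For private and quantum communication, no such bound exists. We construct qubit-to-qutrit channels whose coherent information and private pulse-position-modulation rate vanish on every single-use input, but whose quantum and private capacities per unit cost are arbitrarily large. We then find the worst case over all finite-dimensional channels with a qubit input, the cost being the excitation probability. As the cost $\beta$ tends to zero, the largest gap between the quantum capacity and the time-shared single-letter coherent information is $(3-2\sqrt2+o(1))\beta\ln(1/\beta)$. Among channels with zero private information, the sharp constant is $1/6$. Both constants are attained by explicit qutrit-output channels that depend on $\beta$.
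\end{abstract}

\begin{IEEEkeywords}
capacity per unit cost, superadditivity, quantum communication, private communication, coherent information
\end{IEEEkeywords}

\section{Introduction}

A transmitter that is short of energy, but not of time, is judged by the information it delivers per unit of energy. The best such ratio is the \textit{capacity per unit cost}~\cite{verdu}. Ding, Pavlichin, and Wilde~\cite{dpw} studied it for a quantum channel $\cN$ with a cost observable $G\ge0$. When some state $\psi^0$ costs nothing, they obtained the two expressions
\begin{align}
\boldsymbol{\chi}(\cN)&\equiv\sup_{\psi\ne\psi^0}\frac{D(\cN(\psi)\Vert\cN(\psi^0))}{\bra\psi G\ket\psi},\label{eq:chi}\\
\boldsymbol{P}_{\mathrm{PPM}}(\cN)&\equiv\sup_{\rho}\frac{D(\cN(\rho)\Vert\cN(\psi^0))-D(\cN^c(\rho)\Vert\cN^c(\psi^0))}{\tr[G\rho]},\label{eq:ppm}
\end{align}
where $\cN^c$ is the complementary channel. Both are achieved by pulse-position modulation (PPM). The first is the classical capacity per unit cost if the Holevo information is additive at all costs. The second is the private and the quantum capacity per unit cost if $\cN$ is degradable. Whether it is the private capacity per unit cost of other channels was left open in~\cite{dpw}.

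How much better can one do with inputs entangled across channel uses? For an ordinary capacity, the gain is at most the logarithm of the input dimension. Per unit cost this ceiling disappears, since a noiseless qubit that is excited with probability $\beta$ carries about $\ln(1/\beta)$ nats per excitation. The gain could therefore be unbounded in a fixed dimension. In this paper we show that the answer depends on the communication task.

For classical communication with a unique zero-cost state, we bound the gain in terms of the spectrum of $G$ alone. In particular, every channel whose input is one bosonic mode, with the photon number as the cost, satisfies
\begin{equation}
\boldsymbol{C}(\cN)\le\boldsymbol{\chi}(\cN)+2\quad\text{nats per photon.}
\end{equation}
The channel need not be Gaussian, and its output system is arbitrary. See Section~\ref{sec:classical}.

For private and quantum communication the gain is unbounded, even for a qubit input with $G=\state1$. In Section~\ref{sec:private} we give qubit-to-qutrit channels $\cN_L$, $L>0$, whose coherent information is zero on every input state. Their private information and~\eqref{eq:ppm} are zero as well. Yet their private and quantum capacities per unit cost are at least $L/6-6$. Thus the converse asked for in~\cite{dpw} fails by an arbitrarily large amount. The code spreads a single excitation coherently over many channel uses.

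Our main result, in Section~\ref{sec:quantum}, determines how large this effect can be. Let $Q(\cN,\beta)$ be the quantum capacity at cost $\beta$, and let $Q_1(\cN,\beta)$ be the single-letter coherent information with time sharing. Over all finite-dimensional channels with a qubit input and $G=\state1$, we prove that
\begin{equation}
\sup_{\cN}\,[Q(\cN,\beta)-Q_1(\cN,\beta)]=(3-2\sqrt2+o(1))\,\beta\ln\frac1\beta\qquad(\beta\to0).
\end{equation}
In the worst case, then, the single-letter formula misses about $17\%$ of what a noiseless qubit would carry at the same cost. If the private information is required to vanish, the constant becomes $1/6$, and the channels $\cN_L$ attain it. In both statements the extremal channel varies with $\beta$.

\textit{Related Work}: Superadditivity of coherent information goes back to~\cite{dss}. Stronger forms include superactivation~\cite{sy}, gaps that grow with the input dimension~\cite{ss}, and the need for arbitrarily many channel uses~\cite{cubitt}. Closest in method to our examples are the low-dimensional constructions of Siddhu~\cite{siddhu} and Leditzky \textit{et al.}~\cite{platypus}, which exploit the logarithmic singularity of the entropy. Noh, Pirandola, and Jiang~\cite{npj} improved energy-constrained rates for Gaussian channels by distributing the energy unevenly over modes; our benchmark $Q_1$ already allows such time sharing. To our knowledge, neither an unbounded gain per unit cost in fixed dimension nor the sharp constants above have appeared before. On the classical side, Hastings~\cite{hastings} disproved additivity, and Wang~\cite{wang} obtained unbounded gaps in growing dimension. Strong additivity of the minimum output entropy has recently been reported for qubit inputs~\cite{qubit}, so our classical bound is mainly of interest for larger inputs.

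\section{Preliminaries}

All logarithms are natural. Hilbert spaces are finite-dimensional, except in Theorem~\ref{thm:classical}. We often write $x$ for a vector $\ket x$, and $x_U$ for the marginal of $\state x$ on a subsystem $U$. A channel $\cN$ from $A$ to $B$ is given by an isometry $V$ from $A$ to $BE$, and $\cN^c$ is the corresponding channel to $E$. The cost observable for $n$ uses, $G_n$, is the sum of the $n$ single-use observables.

We follow the operational definitions of~\cite{dpw}. The classical, private, and quantum capacity cost functions are $C(\cN,\beta)$, $P(\cN,\beta)$, and $Q(\cN,\beta)$, and the capacities per unit cost are $\boldsymbol C$, $\boldsymbol P$, and $\boldsymbol Q$. For each task, a rate $R$ that is achievable at cost $\beta$ gives the rate per unit cost $R/\beta$. The largest Holevo quantity of an output ensemble with mean input cost at most $\beta$ is $\chi(\cN,\beta)$. It is concave in $\beta$, and $\chi(\cN,\beta)\le\beta\boldsymbol\chi(\cN)$ when the zero-cost state is unique. These facts are shown in~\cite{dpw} by arguments that do not use additivity.

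The coherent information is $I_c(\rho,\cN)\equiv S(\cN(\rho))-S(\cN^c(\rho))$. It vanishes on pure states. We recall the coding theorem.

\begin{thm}[\cite{wq}]\label{thm:coding}
For every channel $\cN$ with a zero-cost state and every $\beta>0$,
\begin{equation}
P(\cN,\beta)\ge Q(\cN,\beta)=\sup_n\frac1n\max_{\tr[G_n\rho]\le n\beta}I_c(\rho,\cN^{\ot n}).
\end{equation}
\end{thm}

\begin{dfn}
The time-shared single-letter coherent information $Q_1(\cN,\beta)$ is the supremum of $\sum_kw_kI_c(\rho_k,\cN)$ over finite ensembles $\{w_k,\rho_k\}$ with $\sum_kw_k\tr[G\rho_k]\le\beta$.
\end{dfn}

This function is concave and nondecreasing in $\beta$. The private information of an ensemble is its Holevo quantity at $B$ minus its Holevo quantity at $E$, which equals
\begin{equation}\label{eq:private}
I_c\Big(\sum_kw_k\rho_k,\cN\Big)-\sum_kw_kI_c(\rho_k,\cN).
\end{equation}
A channel has \textit{zero private information} if~\eqref{eq:private} is never positive, that is, if $I_c(\cdot,\cN)$ is convex.

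\section{Classical Communication}\label{sec:classical}

We begin with the task for which the single-letter formula is always nearly correct.

\begin{thm}\label{thm:classical}
Let $\cN$ be a channel between separable Hilbert spaces. Let $G=\sum_jg_j\state j$ with $0=g_0<g_1\le g_2\le\cdots$, and suppose that $\kappa\equiv\sup_{j\ge1}j/g_j$ is finite. Then, for all $\beta>0$,
\begin{equation}
C(\cN,\beta)\le\chi(\cN,\beta)+2\kappa\beta,\qquad\boldsymbol C(\cN)\le\boldsymbol\chi(\cN)+2\kappa.
\end{equation}
\end{thm}

For the photon number of one mode, $\kappa=1$. The proof rests on an approximate superadditivity of entanglement whose error has no logarithmic factor. For a vector $a$ on $BEB'E'$, put $\cE(a)\equiv\norm a^2S(a_{BB'}/\norm a^2)$.

\begin{lem}\label{lem:peel}
Let $\Psi=\sum_{j\ge0}\sqrt{\lambda_j}\,x_j\ot x_j'$, where $\{x_j\}$ is orthonormal on $BE$ and $\{x_j'\}$ is orthonormal on $B'E'$. Then
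\begin{equation}
\cE(\Psi)\ge\sum_j\lambda_j\big[S((x_j)_B)+S((x'_j)_{B'})-2j\big].
\end{equation}
\end{lem}

\begin{proof}
View vectors as matrices across the cut $BB':EE'$. The Ball--Carlen--Lieb inequality~\cite{bcl} for Schatten norms gives
\begin{equation}
\tfrac12\big(\norm{a+b}_r^2+\norm{a-b}_r^2\big)\le\norm a_r^2+(r-1)\norm b_r^2\qquad(r\ge2).
\end{equation}
Hence $t\mapsto\norm{a+tb}_r^2-(r-1)t^2\norm b_r^2$ is concave for $r\ge2$. It is affine for $r=2$, so its derivative in $r$ at $r=2$ is concave too. Since $\partial_r\norm a_r^2=-\cE(a)/2$ there, the function $\cE(a+tb)-t^2[\cE(b)-2\norm b^2]$ is convex in $t$. Comparing it with its tangent at $t=0$ gives
\begin{equation}\label{eq:rothaus}
\cE(a+b)\ge\cE(a)+\cE(b)-2\norm b^2-2\re\big\langle b,\ln(a_{BB'}/\norm a^2)\,a\big\rangle.
\end{equation}
This is a version of Rothaus's lemma~\cite{rothaus}; see~\cite{oz,rx} for noncommutative forms.

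Let $a$ be the term $j=0$ of $\Psi$, and let $b$ be the rest. The logarithm in~\eqref{eq:rothaus} is then a sum of an operator on $B$ and an operator on $B'$. The first contributes nothing because $x_j'\perp x_0'$ for $j\ge1$, and the second because $x_j\perp x_0$. Thus the first term of $\Psi$ splits off at a loss of $2\sum_{j\ge1}\lambda_j$. Repeating the argument on $b$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
Suppose first that the dimensions are finite. Let $e(\rho)$ be the least average output entropy over pure-state decompositions of $\rho$. This is a convex function, and $S(\cN(\rho))-e(\rho)\le\chi(\cN,\tr[G\rho])$~\cite{msw}. We claim that every pure input $\Psi$ with marginals $\rho_1,\dots,\rho_n$ satisfies
\begin{equation}\label{eq:induct}
S(\cN^{\ot n}(\Psi))\ge\sum_i\big(e(\rho_i)-2\kappa\tr[G\rho_i]\big).
\end{equation}
Apply Lemma~\ref{lem:peel} to the Schmidt decomposition between the first use and the others, with $\lambda_0\ge\lambda_1\ge\cdots$. The terms for the first use sum to at least $e(\rho_1)$. Also $\sum_jj\lambda_j\le\kappa\sum_jg_j\lambda_j\le\kappa\tr[G\rho_1]$. Induction on $n$ for the remaining terms, together with convexity of $e$, gives~\eqref{eq:induct}.

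Now average~\eqref{eq:induct} over a pure-state ensemble, and use subadditivity for the entropy of the mean output. Convexity of $e$ and concavity of $\chi$ yield
\begin{equation}\label{eq:nletter}
\chi(\cN^{\ot n},n\beta)\le n\chi(\cN,\beta)+2\kappa n\beta.
\end{equation}

In infinite dimensions, fix a finite ensemble. At each input and each output, test for the first $d$ basis vectors, and replace the state by the first basis vector if the test fails. This increases neither the cost nor $\chi(\cN,\beta)$. The outputs converge in trace norm as $d\to\infty$, so~\eqref{eq:nletter} follows by lower semicontinuity of the Holevo quantity. Both assertions now follow from the Holevo bound and Fano's inequality.
\end{proof}

The bound must depend on more than the range of the costs. For all $\varepsilon,R>0$, there is a channel $\mathcal T$ with Holevo information at most $\varepsilon$ and classical capacity at least $R$~\cite[Corollary~1.3]{wang}. Adjoin an input $\ket0$ and put $G=I-\state0$. Let $\cN$ test for $\ket0$, emit the optimal mean output of $\mathcal T$ if it finds it, and apply $\mathcal T$ otherwise. Every output of $\mathcal T$ has relative entropy at most $\varepsilon$ to that mean output. Hence $\boldsymbol\chi(\cN)\le\varepsilon$ by convexity, whereas $\boldsymbol C(\cN)\ge R$.

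\section{Private Communication}\label{sec:private}

From here on the input is a qubit and $G=\state1$. Our examples have qutrits $B$ and $E$, and
\begin{equation}\label{eq:family}
V\ket0=\sum_{k\in\mathbb Z_3}\sqrt{\sigma_k}\,\ket k_B\ket k_E,\qquad V\ket1=\sum_{k\in\mathbb Z_3}\sqrt{\mu_k}\,\ket{k+1}_B\ket k_E.
\end{equation}
Here $\mu$ and $\sigma$ are probability vectors, with
\begin{equation}\label{eq:sigma}
(\sigma_0,\sigma_1,\sigma_2)\propto\big(1,e^{-(1-c)L},e^{-L}\big),\qquad0<c<1,\quad L>0.
\end{equation}
The zero-cost input gives the diagonal state $\sigma$ at both $B$ and $E$. Let $\cN_L$ be the channel with $c=1/2$ and uniform $\mu$.

\begin{thm}\label{thm:example}
For every $L>0$ and every qubit state $\rho$,
\begin{equation}\label{eq:zero}
I_c(\rho,\cN_L)=0,\qquad D(\cN_L(\rho)\Vert\sigma)=D(\cN_L^c(\rho)\Vert\sigma)<\infty.
\end{equation}
In particular, $\cN_L$ has zero private information and $\boldsymbol P_{\mathrm{PPM}}(\cN_L)=0$. However,
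\begin{equation}\label{eq:large}
\min\{\boldsymbol P(\cN_L),\boldsymbol Q(\cN_L)\}\ge e^LQ(\cN_L,e^{-L})\ge\frac L6-6.
\end{equation}
\end{thm}

\begin{proof}
Every qubit state can be written as $\state v+q\state1$ with $v$ unnormalized and $q\ge0$. Since $V\ket1$ is maximally entangled, the two outputs are $(Vv)_B+qI/3$ and $(Vv)_E+qI/3$. These have the same spectrum. They also have the same diagonal, namely that of $\rho_{00}\sigma+\rho_{11}I/3$. This proves~\eqref{eq:zero}. The bound~\eqref{eq:large} is trivial for $L\le36$, and otherwise it follows from Lemma~\ref{lem:code} below.
\end{proof}

Regularizing the pure-state version of~\eqref{eq:ppm} does not repair it. For any pure input to $\cN_L^{\ot n}$, the two outputs have equal entropies and equal single-site diagonals, so the numerator is still zero.

\subsection{Delocalized-Pulse Scheme}

Put $\omega_k\equiv\ln(\sigma_k/\sigma_{k+1})$, so that $\omega=((1-c)L,\,cL,\,-L)$. Informally, $\omega_k$ is the receiver's advantage over the eavesdropper in the $k$th branch of $V\ket1$. For $\cN_L$, two branches favor the receiver by $L/2$ and one favors the eavesdropper by $L$, so the mean advantage is zero. The following input limits what either party can learn to about $L/2$ nats per pulse. The two small advantages then outweigh the large one.

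\begin{lem}\label{lem:code}
For the channel~\eqref{eq:family}, suppose that $cL\ge\ln2$, that $\sum_k\mu_k\omega_k=0$, and that $\omega_k\le cL$ whenever $\mu_k>0$. Then
\begin{equation}
e^LQ(\cN,e^{-L})\ge\mu_2(1-c)L-6.
\end{equation}
\end{lem}

\begin{proof}
\textit{Encoding}: Let $n=\lceil e^{(1-c)L}\rceil$ and $p=ne^{-L}\le2e^{-cL}$. Let $W$ be the uniform superposition of the $n$ strings of Hamming weight one. We apply Theorem~\ref{thm:coding} to
\begin{equation}
\rho=(1-p)\state0^{\ot n}+p\state W,
\end{equation}
which has total cost $p$. Denote its two outputs by $\rho_B$ and $\rho_E$, and put $\Sigma=\sigma^{\ot n}$. Each single-use marginal of $\rho$ is diagonal, so $\tr[(\rho_E-\rho_B)\ln\Sigma]=p\sum_k\mu_k\omega_k=0$. Therefore
\begin{equation}\label{eq:difference}
I_c(\rho,\cN^{\ot n})=D(\rho_E\Vert\Sigma)-D(\rho_B\Vert\Sigma).
\end{equation}

\textit{Receiver's State}: Put $\tau=\cN(\state1)$ and $K=\cN(\ket1\!\bra0)=\sum_k\sqrt{\mu_k\sigma_k}\ket{k+1}\!\bra k$. With $\sigma$ understood on all unmarked sites,
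\begin{equation}\label{eq:expand}
\rho_B-\Sigma=\frac pn\Big[\sum_i(\tau-\sigma)_i+\sum_{i\ne j}K_iK_j^\dagger\Big].
\end{equation}
In the inner product $\tr[A^\dagger\sigma^{-1}A']$, the operators $\sigma$, $\tau-\sigma$, $K$, and $K^\dagger$ are mutually orthogonal. The squared norms of $\sigma$ and $K^\dagger$ are one. That of $\tau-\sigma$ is at most $1/\sigma_2\le3e^L$, and that of $K$ is $\sum_k\mu_ke^{\omega_k}\le e^{cL}$. All terms in~\eqref{eq:expand} are thus orthogonal. Bounding the relative entropy by the Petz divergence of order two gives
\begin{equation}\label{eq:bob}
D(\rho_B\Vert\Sigma)\le\tr[(\rho_B-\Sigma)^2\Sigma^{-1}]\le p^2\big(3e^L/n+e^{cL}\big)\le5p.
\end{equation}

\textit{Eavesdropper's State}: Let $\Pi$ project onto the range of $J=\sum_i\ket2\!\bra0_{E_i}$. The span of the strings of a given type is mapped by $J$ into that of another type, on which the eigenvalue of $\Sigma$ is smaller by the factor $e^{-L}$. A linear map cannot increase dimension, so $\tr[\Sigma\Pi]\le e^{-L}$.

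On the other hand, the unit vector $(n\sigma_0)^{-1/2}J(V\ket0)^{\ot n}$ lies in the range of $\Pi$. Its inner product with $V^{\ot n}W$ is $\sqrt{\mu_2}$, so $\tr[\rho_E\Pi]\ge p\mu_2$. Measuring $\Pi$ and using the classical variational formula gives, for every $\lambda>0$,
\begin{equation}
D(\rho_E\Vert\Sigma)\ge\tr[\rho_E\Pi]\ln(1+\lambda)-\lambda\tr[\Sigma\Pi].
\end{equation}
With $\lambda=n\mu_2$, the right-hand side is at least $p\mu_2[\ln(n\mu_2)-1]\ge p\mu_2(1-c)L-p$. Combining this with~\eqref{eq:difference} and~\eqref{eq:bob} proves the lemma.
\end{proof}

\section{Quantum Communication}\label{sec:quantum}

We now determine the largest gain. Put
\begin{equation}
\gamma\equiv\max_{0\le c\le1}\frac{c(1-c)}{1+c}=3-2\sqrt2,
\end{equation}
where the maximum is at $c=\sqrt2-1$.

\begin{thm}\label{thm:main}
Let $\cN$ range over all channels with a qubit input and any finite output dimension, and let $G=\state1$. As $\beta\to0$,
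\begin{align}
\sup_{\cN}\,[Q(\cN,\beta)-Q_1(\cN,\beta)]&=(\gamma+o(1))\,\beta\ln\frac1\beta,\label{eq:main1}\\
\sup_{\cN\text{ with zero private information}}Q(\cN,\beta)&=\Big(\frac16+o(1)\Big)\beta\ln\frac1\beta.\label{eq:main2}
\end{align}
Both constants are attained by channels of the form~\eqref{eq:family} with $L=\ln(1/\beta)$.
\end{thm}

We first prove the lower bounds. We then develop an entropy estimate that holds uniformly in all dimensions, and use it for the upper bounds.

\subsection{Achievability}

Theorem~\ref{thm:example} gives the lower bound in~\eqref{eq:main2}. For~\eqref{eq:main1}, take $c=\sqrt2-1$ and $\mu=(0,1,c)/(1+c)$. Lemma~\ref{lem:code} gives $Q(\cN,\beta)\ge\beta(\gamma L-6)$. It remains to show that $I_c(\rho,\cN)\le O(b)$, where $b=\rho_{11}$, uniformly in $\rho$ and $L$. This implies $Q_1(\cN,\beta)=O(\beta)$.

We may assume that $\rho$ is mixed and, since $I_c\le\ln2$, that $b\le1/2$. Let $\bar\rho$ be the diagonal part of $\rho$, and let $t=|\rho_{01}|/\sqrt{b(1-b)}$. Then $\rho=(1-q)\state v+q\state1$ for a unit vector $v$ and $q=b(1-t^2)$. Moreover,
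\begin{equation}\label{eq:sandwich}
\frac q{2b}\bar\rho\le(1-t)\bar\rho\le\rho\le2\bar\rho.
\end{equation}
By~\eqref{eq:private}, $I_c(\rho,\cN)$ is the difference of the two Holevo quantities of this pure-state ensemble. Write each as an average relative entropy to the mean output. The term for $v$ at $B$ is at most $-(1-q)\ln(1-q)\le q$, and the term for $v$ at $E$ is nonnegative. With $y=V\ket1$, operator monotonicity of the logarithm and~\eqref{eq:sandwich} give
\begin{equation}
I_c(\rho,\cN)\le q\Big(1+\ln\frac{4b}q-\tr[y_B\ln\cN(\bar\rho)]+\tr[y_E\ln\cN^c(\bar\rho)]\Big).
\end{equation}
All operators here are diagonal, with $y_B=\operatorname{diag}(\mu_2,0,\mu_1)$ and $y_E=\operatorname{diag}(0,\mu_1,\mu_2)$. Put $\ell=\min\{L,\ln(1/b)\}$. Up to an absolute constant, the last two terms add up to
\begin{equation}
\mu_1\ell-\mu_1\min\{(1-c)L,\ell\}-\mu_2\ell\le(c\mu_1-\mu_2)\ell=0.
\end{equation}
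Since $q\le b$ and $q\ln(b/q)\le b$, the claim follows.

\subsection{Entropy of a Weak Superposition}

In this subsection we consider a sequence of pairs of orthogonal unit vectors $x,y$, together with numbers $p=e^{-L}\to0$. The dimensions may grow arbitrarily along the sequence. The symbols $O(\cdot)$ and $o(1)$ refer to this sequence with all other parameters fixed, except that $O(\eta)$ always has an absolute constant. For a subsystem $U$, we denote the rest of the system by $\bar U$.

The next definition sorts the components of $y$ by how unlikely they look under $x$ to an observer who holds $U$. A label $X$ plays the role of a log-likelihood ratio $XL$.

\begin{dfn}
An $\eta$-resolution of $(x,y)$ on $U$ consists of Hermitian contractions $T_j$ on $U$ that sum to the identity, and labels $X_j\in[0,1]$. The finite index set and the labels are fixed along the sequence. We require that:
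\begin{enumerate}
\item[(a)] $\norm{T_jx}=O(e^{-X_jL/2})$;
\item[(b)] if $X_j<1-\eta$, then $\norm{T_jy-M_jx}=o(1)$ for some operator $M_j$ on $\bar U$ with $\norm{M_j}=O(e^{(X_j+\eta)L/2})$;
\item[(c)] if $j\ne j'$, then $\min\{\norm{T_{j'}T_jy},\norm{T_jT_{j'}y}\}=o(1)$.
\end{enumerate}
\end{dfn}

\begin{lem}\label{lem:exist}
For each positive integer $m$ and each $U$, there is a $(2/m)$-resolution on $U$.
\end{lem}

\begin{proof}
We use the tests of the information-spectrum method~\cite{nh}. Let $\Pi(v)$ project onto the positive part of $y_U-e^vx_U$. The function $\tr(y_U-e^vx_U)_+$ takes values in $[0,1]$ and has derivative $-e^v\norm{\Pi(v)x}^2$ almost everywhere. So for $j=1,\dots,m$ there is $v_j\in[(j-1)L/m,jL/m]$ such that $\Pi_j\equiv\Pi(v_j)$ satisfies
\begin{equation}\label{eq:rare}
e^{v_j}\norm{\Pi_jx}^2\le m/L.
\end{equation}
The marginal of $(I-\Pi_j)y$ on $U$ is at most $e^{v_j}$ times that of $(I-\Pi_j)x$. By Douglas's factorization lemma~\cite{douglas}, $(I-\Pi_j)y=N_j(I-\Pi_j)x$ for some $N_j$ on $\bar U$ with $\norm{N_j}\le e^{v_j/2}$. By~\eqref{eq:rare}, this vector is $N_jx+o(1)$.

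Set $\Pi_0=I$, $\Pi_{m+1}=0$, and $N_0=0$. For $0\le j\le m$, let $T_j=\Pi_j-\Pi_{j+1}$ and $X_j=\max\{j-1,0\}/m$. Then (a) holds, and (b) holds for all $j<m$ with $M_j=N_{j+1}-N_j$. For $j<j'$, we have $\norm{T_{j'}T_jy}\le\norm{M_j}\norm{T_{j'}x}+o(1)\le4\sqrt{m/L}+o(1)$, which gives (c).
\end{proof}

Suppose that $(T_j,X_j)$ and $(S_k,Y_k)$ are resolutions on disjoint subsystems. By (c), the vectors $T_jS_ky$ are asymptotically orthogonal, and they sum to $y$. We pass to a subsequence along which their squared norms converge. The limits form a probability distribution of $(j,k)$, and hence define a pair of random labels $(X,Y)$.

Resolutions also behave well under tensor products. Take $\eta$-resolutions $(T_j,X_j)$ of $(x,y)$ and $(T_k',X_k')$ of $(x',y')$. Directly from (a)--(c), the operators $T_j\ot T_k'$ with labels $\min\{X_j+X_k',1\}$ form a $2\eta$-resolution of $(x\ot x',y\ot y')$. The labels coming from the two factors are independent.

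\begin{lem}\label{lem:coherence}
Let $(X,Y)$ be the labels of $\eta$-resolutions on $U$ and $\bar U$. Put $\psi=\sqrt{1-p}\,x+\sqrt p\,y$ and $\rho=(1-p)x_U+py_U$. Then
\begin{equation}
D(\psi_U\Vert\rho)=pL\big(\EE(X-Y)_++O(\eta)+o(1)\big).
\end{equation}
\end{lem}

\begin{proof}
Let $\delta=\tr_{\bar U}(\ket y\!\bra x+\ket x\!\bra y)$, so that $\psi_U=\rho+\sqrt{p(1-p)}\,\delta$. For $0\le s<1$, put
\begin{equation}
\rho_s\equiv(1-s)\rho+s\psi_U=z_U+(1-s^2)p\,y_U,\qquad z\equiv\sqrt{1-p}\,x+s\sqrt p\,y.
\end{equation}
The Hessian of $-S$ at a state $\zeta$ is the Bogoliubov--Kubo--Mori inner product, $\langle A,A'\rangle_\zeta=\int_0^\infty\tr[A(\zeta+t)^{-1}A'(\zeta+t)^{-1}]\,dt$. Taylor's formula and a standard integral representation~\cite{lr} give
\begin{equation}\label{eq:integral}
D(\psi_U\Vert\rho)=p(1-p)\int_0^1(1-s)\langle\delta,\delta\rangle_{\rho_s}\,ds,\qquad\langle\delta,\delta\rangle_{\rho_s}=2\int_0^\infty\frac{\Gamma_s(v)}{1+e^{-v}}\,dv,
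\end{equation}
where
\begin{equation}\label{eq:variational}
\Gamma_s(v)=\max_Z\Big\{2\re\big(\langle Zx,y\rangle+\langle y,Z^\dagger x\rangle\big)-e^v\tr[\rho_sZZ^\dagger]-\tr[\rho_sZ^\dagger Z]\Big\}
\end{equation}
and $Z$ acts on $U$. To check the second identity, note that in an eigenbasis of $\rho_s$ with eigenvalues $r_i$, the maximum is $\sum_{i,l}|\delta_{il}|^2/(e^vr_i+r_l)$.

The two inner products in~\eqref{eq:variational} have total modulus at most $\min\{\norm{Zx},\norm{Z^\dagger y}\}+\norm{Z^\dagger x}$. Since $\rho_s\ge(1-s)\rho$, for all $p\le1/2$ and $v\ge0$ we obtain
\begin{equation}\label{eq:dominate}
(1-s)\Gamma_s(v)\le8\min\{1,e^{-v}/p\}.
\end{equation}
We claim that, for fixed $s<1$ and $0<w<1$,
\begin{equation}\label{eq:claim}
\Pr(X-Y>w+\eta)-o(1)\le\Gamma_s(wL)\le\Pr(X-Y\ge w-\eta)+o(1).
\end{equation}
The lemma follows from this claim. Indeed, by~\eqref{eq:dominate}, the range $v>L$ contributes $O(p)$ to $D(\psi_U\Vert\rho)$. On the remaining range we substitute $v=wL$ and integrate~\eqref{eq:claim}, using~\eqref{eq:dominate} and Fatou's lemma. Both sides of~\eqref{eq:claim} integrate over $w$ to within $\eta$ of $\EE(X-Y)_+$.

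For the lower bound in~\eqref{eq:claim}, let $\mathcal G$ be the set of pairs with $X_j-Y_k>w+\eta$. For these pairs $Y_k+\eta+w<1$, so (b) provides $M_k'$ on $U$ with $S_ky=M_k'x+o(1)$. Choose $Z=\sum_{\mathcal G}T_jM_k'$. By (a) and (b),
\begin{equation}
Zx=\sum_{\mathcal G}T_jS_ky+o(1),\qquad e^{wL}\norm{Z^\dagger x}^2=o(1),\qquad e^{wL}p\norm Z^2=o(1).
\end{equation}
The objective in~\eqref{eq:variational} is therefore $2\re\langle Zx,y\rangle-\norm{Zx}^2+o(1)=\Pr(\mathcal G)+o(1)$.

For the upper bound, let $Z$ be a maximizer. The two quadratic terms in~\eqref{eq:variational} then add up to $\Gamma_s(wL)=O(1)$. Hence
\begin{equation}
\norm{Zz}=O(1),\qquad\norm{Z^\dagger x}=O(e^{-wL/2}),\qquad\norm{Z^\dagger y}=O(e^{(1-w)L/2}).
\end{equation}
It follows that $\langle Zx,y\rangle=\langle Zz,y\rangle+o(1)$, and so
\begin{equation}\label{eq:upper}
\Gamma_s(wL)\le2\re\langle Zz,y\rangle-\norm{Zz}^2+o(1).
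\end{equation}
Also $\norm{S_kz}=O(e^{-Y_kL/2})$, because $Y_k\le1$. If $Y_k>1-w$, then
\begin{equation}
|\langle Zz,S_ky\rangle|\le\norm{S_kz}\norm{Z^\dagger y}=o(1).
\end{equation}
If $Y_k\le1-w$ and $X_j-Y_k<w-\eta$, then (b) applies to $T_j$, and
\begin{equation}
|\langle Zz,S_kT_jy\rangle|\le\norm{S_kz}\norm{M_j}\norm{Z^\dagger x}+o(1)=o(1).
\end{equation}
We may thus replace $y$ in~\eqref{eq:upper} by the sum $\tilde y$ of the remaining vectors $T_jS_ky$, all of which have $X_j-Y_k\ge w-\eta$. The right-hand side is then at most $\norm{\tilde y}^2+o(1)$. This proves~\eqref{eq:claim}.
\end{proof}

The same estimate covers incoherent mixtures. Let $H_U(q)\equiv S((1-q)x_U+qy_U)-(1-q)S(x_U)-qS(y_U)$.

\begin{lem}\label{lem:mixture}
Let $X$ be the label of an $\eta$-resolution on $U$. For fixed $0<u\le1$ and $q=e^{-uL}$,
\begin{equation}
H_U(q)=qL\big(\EE\min\{X,u\}+O(\eta)+o(1)\big).
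\end{equation}
\end{lem}

\begin{proof}
First let $u=1$. Append a qubit to $\bar U$, and replace $x,y$ by $x\ot\ket0$ and $y\ot\ket1$. The resolution on $U$ remains one. The two basis projectors of the new qubit, with labels $0$ and $1$, form a resolution on the enlarged $\bar U$ for which $Y=1$ almost surely. Apply Lemma~\ref{lem:coherence} to the enlarged $\bar U$. The relative entropy there is $h(p)-H_U(p)$, where $h(p)=pL+O(p)$ is the binary entropy. Since $(Y-X)_+=1-X$, the assertion follows. For general $u$, replace $L$, $X$, and $\eta$ by $uL$, $\min\{X/u,1\}$, and $\eta/u$.
\end{proof}

\begin{lem}\label{lem:product}
Let $x\perp y$ on $BE$ and $x'\perp y'$ on $F\bar F$ be unit vectors. Let $(X,Y)$ and $(a,b)$ be the labels of $\eta$-resolutions on $(B,E)$ and $(F,\bar F)$, taken to be independent of each other. In the state $\sqrt{1-p}\,x\ot x'+\sqrt p\,y\ot y'$,
\begin{equation}
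S(BF)=S_0+pL\big(\EE\min\{X+a,Y+b,1\}+O(\eta)+o(1)\big),
\end{equation}
where $S_0=(1-p)[S(x_B)+S(x'_F)]+p[S(y_B)+S(y'_F)]$.
\end{lem}

\begin{proof}
Use the notation above for $\hat x=x\ot x'$, $\hat y=y\ot y'$, and $U=BF$. Put $\zeta_q=(1-q)\hat x_U+q\hat y_U$ and $f(q)=\tr[\delta\ln\zeta_q]$. Then
\begin{equation}
S(BF)=S_0+H_U(p)-D(\psi_U\Vert\zeta_p)-\sqrt{p(1-p)}\,f(p).
\end{equation}
Lemmas~\ref{lem:coherence} and~\ref{lem:mixture}, applied to the product resolutions, give the stated main term.

It remains to bound $f(p)$. For each fixed member of the sequence, $(\ln\zeta_q)\hat x\to(\ln\hat x_U)\hat x$ as $q\to0$. Vanishing eigenvalues cause no difficulty, because $\hat x_U\le2\zeta_q$. The logarithm of $\hat x_U$ splits over the two factors, so $f(0+)=0$ by orthogonality, as in Lemma~\ref{lem:peel}.

Next, $f'(q)=\langle\delta,\hat y_U-\hat x_U\rangle_{\zeta_q}$. By~\eqref{eq:integral} and~\eqref{eq:dominate}, $\langle\delta,\delta\rangle_{\zeta_q}\le16(1+\ln(1/q))$. The states $\hat x_U$ and $\hat y_U$ are both at most $\zeta_q/q$, so each has squared norm at most $1/q$ in this inner product. The Cauchy--Schwarz inequality and integration over $0<q<p$ give $f(p)=O(\sqrt{pL})$. The last term is therefore $o(pL)$.
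\end{proof}

\subsection{Converse}

Lemma~\ref{lem:product} turns differences of entropies into expectations of
\begin{equation}
\theta_{ab}(X,Y)\equiv\min\{X+a,Y+b,1\}-\min\{Y+a,X+b,1\}.
\end{equation}
The two constants in Theorem~\ref{thm:main} come from the following elementary bound.

\begin{lem}\label{lem:scalar}
Let $X,Y$ be random variables in $[0,1]$. For $0\le u\le1$, put $d_u=\min\{X,u\}-\min\{Y,u\}$ and $\Delta(u)=\EE d_u$. Let $a,b,a',b'\in[0,1]$ satisfy $b\ge a'$ and $b'\ge a$, and put $g=(\theta_{ab}+\theta_{a'b'})/2$. Then
\begin{align}
\EE g&\le\gamma+\max_u\Delta(u),\label{eq:scalar1}\\
\EE g&\le\tfrac16+5\max_{u\le u'}[\Delta(u')-\Delta(u)].\label{eq:scalar2}
\end{align}
\end{lem}

\begin{proof}
Let $\clip_c$ denote truncation to $[-c,c]$. If $a\le b$, then $\theta_{ab}=\clip_c(d_u)$, where $c=b-a$ and $u=1-a$. Also $\theta_{ba}=-\theta_{ab}$. We first prove both bounds for a single term $\clip_c(d_u)$, where we may assume $u>0$. Checking $d=c$ and $d=u$ shows that
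\begin{equation}\label{eq:linear}
\Big|\clip_c(d)-\frac{2c}{u+c}\,d\Big|\le\frac{c(u-c)}{u+c}\le\gamma\qquad(|d|\le u).
\end{equation}
This gives~\eqref{eq:scalar1}, since $\Delta(0)=0$. It also gives~\eqref{eq:scalar2} unless $1/3<c/u<1/2$, because outside that range the error is at most $1/6$.

In that range, rescale to $u=1$. Let $\phi$ be continuous and piecewise linear, with a $c$-periodic slope equal to $1/2$ on $[0,1-2c]$ and to $2/3$ on $[1-2c,c]$. It increases by $c-1/6$ over every interval of length $c$, and by $c+1/6$ over $[0,1]$. Its slopes lie in $[0,1]$, so
\begin{equation}
|\clip_c(s-t)-\phi(s)+\phi(t)|\le\tfrac16\qquad(s,t\in[0,1]).
\end{equation}
The expectation of the $\phi$ terms is a sum of five increments of $\Delta$, weighted by the slopes. This gives~\eqref{eq:scalar2}.

Now assume by symmetry that $a\le a'$, so that $a\le b$. If also $a'\le b'$, we average the bounds just proved. Otherwise $a\le b'<a'\le b$. With $c$ and $u$ as above, put $c'=a'-b'$ and $r=c-c'\ge b'-a$. For $X\ge Y$,
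\begin{equation}
2g=\min\{d_u,c\}-\min\{d_{1-b'},c'\},\qquad(d_u-r)_+\le d_{1-b'}\le d_u.
\end{equation}
Consequently $(d_u+r-u)_+\le2g\le\min\{d_u,r\}$. Both ends of this interval are within $u/4$ of $rd_u/u$. Thus $|g-rd_u/(2u)|\le1/8$, and by antisymmetry the same holds for $X<Y$. Since $1/8<1/6<\gamma$, both bounds follow.
\end{proof}

\begin{lem}\label{lem:site}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $\cN$ act on the qubit $A$ of a pure state on $AFF'R$. Let $\rho$ be the marginal on $A$, and let $p\le1/2$ be its smaller eigenvalue. Then
\begin{equation}\label{eq:site}
\Theta\equiv\tfrac12\big[S(BF)-S(EF)+S(BF')-S(EF')\big]\le Q_1(\cN,\tr[G\rho])+(\gamma+\varepsilon)\,p\ln\frac1p+C_\varepsilon p.
\end{equation}
If $\cN$ has zero private information, then $\Theta\le(1/6+\varepsilon)\,p\ln(1/p)+C_\varepsilon p$.
\end{lem}

\begin{proof}
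We have $\Theta=0$ when $p=0$. In general $\Theta\le3\ln2$, since $S(BF)-S(EF)\le I_c(\rho,\cN)+I(E;F)$. It therefore suffices to treat small positive $p$ without the term $C_\varepsilon p$. If the lemma failed, there would be a sequence of counterexamples with $p=e^{-L}\to0$. Write the output in Schmidt form as $\sqrt{1-p}\,x\ot x'+\sqrt p\,y\ot y'$, with $x,y$ on $BE$.

Fix $m$ and $\eta=2/m$. By Lemma~\ref{lem:exist}, choose resolutions of $(x,y)$ on $B$ and $E$, with labels $X,Y$. Choose resolutions of $(x',y')$ on $F$, $F'R$, $F'$, and $FR$, with labels $a$, $b$, $a'$, and $b'$, respectively. Along a subsequence, the pairs $(X,Y)$, $(a,b)$, $(a',b')$, and $(a,a')$ have joint distributions. Apply Lemma~\ref{lem:product} to each of the four entropies. The terms $S_0$ cancel, leaving
\begin{equation}\label{eq:theta}
\frac\Theta{pL}=\tfrac12\EE[\theta_{ab}(X,Y)+\theta_{a'b'}(X,Y)]+O(\eta)+o(1).
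\end{equation}

We next show that the labels can be coupled so that $b\ge a'-\eta$ and $b'\ge a-\eta$. Denote the resolutions on $F$, $F'R$, and $F'$ by $T_j$, $S_k$, and $S_l'$. Suppose that $a_l'>w$ and $b_k<w-\eta$. Then $S_ky'=M_kx'+o(1)$ with $M_k$ on $F$, so (a) and (b) give $\norm{S_l'S_ky'}=o(1)$. The vector $\xi=\sum_{l:a_l'>w}T_jS_l'y'$ therefore satisfies
\begin{equation}
\norm\xi^2=\langle\xi,T_jy'\rangle+o(1)=\Big\langle\xi,\sum_{k:b_k\ge w-\eta}T_jS_ky'\Big\rangle+o(1).
\end{equation}
By the Cauchy--Schwarz inequality, $\Pr(j,\,a'>w)\le\Pr(j,\,b\ge w-\eta)$ for all $w$. Thus $b+\eta$ stochastically dominates $a'$ given $j$. Symmetrically, $b'+\eta$ dominates $a$ given $l$. Sample $(j,l)$ first, and then sample $b$ and $b'$ through the corresponding monotone couplings. This preserves the distributions of $(a,b)$ and $(a',b')$, as required.

Replacing $b$ by $\max\{b,a'\}$ and $b'$ by $\max\{b',a\}$ changes~\eqref{eq:theta} by $O(\eta)$. We may then condition on these four labels, which are independent of $(X,Y)$, and apply Lemma~\ref{lem:scalar}.

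It remains to identify $\Delta$. Let $\rho_q$ be the qubit state that $V$ maps to $(1-q)\state x+q\state y$, so that $\rho_p=\rho$. Put $I(q)=I_c(\rho_q,\cN)=H_B(q)-H_E(q)$. By Lemma~\ref{lem:mixture},
\begin{equation}\label{eq:delta}
\Delta(u)=\frac{I(q)}{qL}+O(\eta)+o(1),\qquad q=e^{-uL},
\end{equation}
for $u\in\{0,1/m,\dots,1\}$; the case $u=0$ holds because $I(1)=0$. Since $\Delta$ is $1$-Lipschitz, this grid suffices for both maxima in Lemma~\ref{lem:scalar}, up to $O(\eta)$.

For $q\ge p$ we have $(p/q)\rho_q\le\rho$. Time sharing between $\rho_q$, with weight $p/q$, and the zero-cost state thus shows that $pI(q)/q\le Q_1(\cN,\tr[G\rho])$. By~\eqref{eq:scalar1},
\begin{equation}
\Theta\le Q_1(\cN,\tr[G\rho])+pL\big(\gamma+O(\eta)+o(1)\big).
\end{equation}
If $\cN$ has zero private information, then $I$ is convex with $I(0)=0$, so $I(q)/q$ is nondecreasing. By~\eqref{eq:delta} and~\eqref{eq:scalar2}, $\Theta\le pL(1/6+O(\eta)+o(1))$. In either case, a sufficiently large $m$ gives a contradiction.
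\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Take an input to $n$ uses with total cost at most $n\beta$, and purify it with $R$. Put $F_i=B_{<i}E_{>i}$ and $F_i'=E_{<i}B_{>i}$. Replace the systems $E_i$ by $B_i$ one at a time, first in increasing and then in decreasing order of $i$. Averaging the two telescoping sums gives
\begin{equation}
S(B^n)-S(E^n)=\sum_i\tfrac12\big[S(B_iF_i)-S(E_iF_i)+S(B_iF_i')-S(E_iF_i')\big].
\end{equation}
Each summand has the form that appears in the symmetric-side-channel bound of Smith, Smolin, and Winter~\cite{ssw}, and Lemma~\ref{lem:site} applies to it. The smaller eigenvalue $p_i$ of the $i$th input marginal is at most its cost, so $\sum_ip_i\le n\beta$. For $\beta\le1/e$, concavity and Theorem~\ref{thm:coding} give
\begin{equation}
Q(\cN,\beta)\le Q_1(\cN,\beta)+(\gamma+\varepsilon)\,\beta\ln\frac1\beta+C_\varepsilon\beta.
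\end{equation}
The constant $C_\varepsilon$ does not depend on $\cN$, which proves~\eqref{eq:main1}. The second part of Lemma~\ref{lem:site} proves~\eqref{eq:main2} in the same way.
\end{proof}

\section{Discussion}

The two assumptions in~\cite{dpw} play very different roles. For a single-mode input, dropping additivity changes the classical capacity per photon by at most two nats. Dropping degradability can change the private and quantum capacities per unit cost by any amount, already for a qubit input and a qutrit output.

Several questions remain. We do not know the best constant in Theorem~\ref{thm:classical}. The converse in Theorem~\ref{thm:main} concerns the quantum capacity and qubit inputs, and it would be interesting to find the corresponding constants for the private capacity and for larger inputs. Finally, our scheme uses blocks whose length is exponential in the gain per unit cost. Whether this is necessary is a natural question about the trade-off between blocklength and cost introduced in~\cite{dpw}.

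\end{document}
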